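# Multi-Stream Auditing Beyond Test Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor monitoring $k$ bounded data streams can detect a small bias sooner by pooling them, but the usual way of pooling, multiplying wealth processes, relies on the streams being independent. We ask how much of the gain survives when the streams are in fact independent but the auditor may not assume so. Suppose that at least $\gamma\ge\sqrt k$ streams have a mean of magnitude at least $\epsilon$, and that $k$ is at most polynomial in $1/\epsilon$. At a fixed significance level, we show that the minimax expected stopping time is of order
$$\min_{m=2,4,6,\dots}\left\{\frac{(k/\gamma)^{1/m}}{\epsilon}+\frac{(k/\gamma^2)^{1/m}}{\epsilon^2}\right\}.$$
This rate has infinitely many phase transitions. One test attains it, up to an iterated logarithm, without knowing $\gamma$ or $\epsilon$. We also determine, up to logarithms, the best rate of any test supermartingale, and find that it can be almost quadratically worse. For every even $m$ there are problems on which every test supermartingale needs $\epsilon^{-2+o(1)}$ rounds, while $\mathcal O(\epsilon^{-1-1/m})$ rounds suffice.

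## 1 Introduction

A deployed machine learning system is usually audited on many data streams at once, such as hospitals, imaging modalities or demographic groups. Bharti, Pal and Sulam [3] model this task as a sequential test of
$$H_0^{\text{global}}:\ \text{the system's error has mean zero on every stream.}$$
They bet on each stream separately and merge the resulting wealth processes. Their bounds favor the average when few streams are biased and the product when many are.

The two rules rest on different assumptions. The average is valid under any dependence between the streams, whereas the proof for the product uses independence. An auditor can rarely guarantee independence. Nor can it be checked from the data, since one rare event affecting all streams may not have occurred yet.

This suggests a question. *How quickly can a test stop on independent streams if its false alarm guarantee must hold under arbitrary dependence?*

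We answer it by proving matching upper and lower bounds (Theorem 4.3). The optimal test bets on whether two batches of data give nearly the same value of a high-order U-statistic. Its validity comes from a new inequality: a degenerate U-statistic whose kernel is bounded by one cannot concentrate around a large value, whatever the sample size (Theorem 4.1). We then show that no test supermartingale can match this test in general (Theorem 4.4). Thus round-by-round betting is polynomially suboptimal even for the mean of i.i.d. bounded vectors.

## 2 Problem Formulation

In round $t$ we observe $Z_t=(Z_{1,t},\dots,Z_{k,t})\in[-1,1]^k$. The vectors $Z_1,Z_2,\dots$ are i.i.d. with law $P$, mean $\Delta$ and covariance matrix $\Sigma$. The null is
$$H_0^{\text{global}}:\ \Delta=0,$$
with no restriction on the dependence between coordinates. A sequential test is identified with its stopping time $\tau\ge1$. It has level $\alpha$ if $P(\tau<\infty)\le\alpha$ for every null $P$.

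For $\gamma\in[k]$, let $\mathcal P(k,\gamma,\epsilon)$ be the set of laws with *independent* coordinates such that $|\Delta_i|\ge\epsilon$ for at least $\gamma$ indices $i$. The other means are unrestricted. We study
$$T^\star=\inf_{\tau\text{ of level }\alpha}\ \sup_{P\in\mathcal P(k,\gamma,\epsilon)}\mathbb E_P[\tau].$$

**Additional Notation.** Throughout, $0<\epsilon\le1/2$, $0<\alpha\le1/4$ and $L=\ln(1/\alpha)>1$. We write $\Delta_{\mathsf s}=\|\Delta\|_2^2$ and $a\wedge b=\min\{a,b\}$. The norm $\|\Sigma\|_m=(\sum_{i,j}|\Sigma_{ij}|^m)^{1/m}$ is entrywise. The positive constants $c,C$ are absolute, and $c_m,C_m$ depend only on $m$.

### 2.1 Related Work

**Multi-stream betting.** Stopping times for the Bonferroni test are due to Chugg et al. [5], and those for the average, product and balanced tests to [3]. Durand and Wintenberger [7] analyze several multivariate betting strategies. Their dimension-free bounds are of order at least $k/\Delta_{\mathsf s}$ here. When the nonzero means have magnitude $\epsilon$, all these guarantees are of order at least $\epsilon^{-2}$. Arnold, Masini and Ziegel [1] study growth-optimal joint bets that are valid under arbitrary dependence. Their processes are test supermartingales, and their main criterion is the growth rate.

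**Limits of test supermartingales.** Ramdas et al. [15] show that a test supermartingale stays valid when the data switch adaptively between null laws, and deduce that such tests are powerless for exchangeability. We use their switching idea. Saha and Ramdas [16] restore power in that problem by betting on pairs. For a bounded scalar mean, Clerico [6] shows that coin betting dominates all e-variables under the conditional mean null, but not under the i.i.d. null. We show that in high dimension the difference between these nulls changes the exponent of the stopping time.

**High-dimensional mean testing.** With independent Gaussian coordinates, the rate $\sqrt k/\Delta_{\mathsf s}$ is classical [2]. He et al. [10] use U-statistics that estimate $\sum_i\Delta_i^m$ and calibrate them asymptotically under conditions on the dependence. Blanchard and Fermanian [4] calibrate the case $m=2$ in finite samples by estimating norms of $\Sigma$. Our calibration covers every order, in finite samples and under any dependence.

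**Techniques.** Our minimax lower bound uses moment matching, as in functional estimation [13] and tolerant testing [11]. The symmetrization and truncation in Lemmas B.1 and B.2 follow the approach to U-statistics of Giné, Latała and Zinn [8, 9, 12].

## 3 A Primer in Martingale Tests

A *test supermartingale* for $H_0^{\text{global}}$ is a process $M_t=M_t(Z_1,\dots,Z_t)\ge0$ with $M_0\le1$ and $\mathbb E_P[M_{t+1}\mid Z_1,\dots,Z_t]\le M_t$ for all $t\ge0$ and every null $P$.

**Theorem 3.1 (Ville's inequality [18]).** *A nonnegative supermartingale with $M_0\le1$ reaches $1/\alpha$ with probability at most $\alpha$.*

We call $\tau=\min\{t:M_t\ge1/\alpha\}$ a *martingale test*. Define $T^{\mathsf{mart}}$ like $T^\star$, with the infimum restricted to martingale tests.

### 3.1 The Average Test

Let $W^{\mathsf{ons}}_{i,t}=\prod_{j\le t}(1+\lambda_{i,j}Z_{i,j})$, with bets in $[-\frac12,\frac12]$ chosen by Online Newton Step. The average of these $k$ processes is a test martingale for our null.

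**Proposition 3.2 ([3], building on [5]).** *If $|\Delta_i|\ge\epsilon$ for some $i$, the average test satisfies $\mathbb E[\tau]\le C\epsilon^{-2}\ln\frac{k}{\alpha\epsilon}$.*

### 3.2 The Product Test under Dependence

Suppose all streams are copies of one sequence of fair signs, so the null holds. Online Newton Step gives $\lambda_{i,1}=0$ and $|\lambda_{i,2}|=1/2$. With probability $1/2$, the product of the wealth processes therefore equals $(3/2)^k$ at time $2$. For $k\ge14$ and $\alpha=0.01$, the product and balanced tests of [3] raise a false alarm at least half of the time.

## 4 Powerful Global Tests via Batching

### 4.1 An Anti-Concentration Inequality

Fix an even $m\ge2$. Split $mn$ rounds into $m$ blocks of length $n$, let $S^{(1)},\dots,S^{(m)}\in\mathbb R^k$ be the block sums, and set
$$U=\frac1k\sum_{i=1}^k\prod_{l=1}^m S^{(l)}_i. \tag{1}$$
Its mean is $n^m\|\Delta\|_m^m/k$. Under the null its standard deviation can be as large as $n^{m/2}$, so a large value alone is weak evidence. We show that a large and *reproducible* value is strong evidence.

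Let $X_{l,s}$, for $l\in[m]$ and $s\in[n]$, be i.i.d. random vectors. A Borel kernel $h$ of $m$ arguments is *canonical* if integrating out any one argument gives zero. Write
$$U(h)=\sum_{t\in[n]^m}h(X_{1,t_1},\dots,X_{m,t_m}).$$

**Theorem 4.1 (Anti-concentration).** *For every $m\ge1$ there are $K_m\ge1$ and $\delta_m\in(0,1]$ with the following property. For every $n$, every law of the $X_{l,s}$, every canonical $h$ with $|h|\le1$, and every $a\ge K_m$,*
$$\mathbb E\left[\left(\frac{U(h)}{a}-1\right)^2\wedge1\right]\ge\delta_m .$$

The proof is in Appendix A.1. The sum $U(h)$ has $n^m$ terms and is not normalized, yet $K_m$ does not depend on $n$. The statistic (1) has kernel $h(z^1,\dots,z^m)=\frac1k\sum_i\prod_l z^l_i$, which is bounded by one and is canonical under every null law.

### 4.2 Batch Wealth Process

Divide time into epochs of $2mn$ rounds. In each epoch, compute (1) on each half to obtain $U$ and $U'$, and form the disagreement score
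$$Y=\begin{cases}(U/U'-1)^2\wedge1&\text{if }U'\ge K_m,\\ 1&\text{otherwise.}\end{cases}$$
The wealth $W^{m,n}$ starts at $1$ and is multiplied by $(2-Y)/(2-\delta_m)$ at the end of each epoch. The test $\phi^{m,n}$ rejects when $W^{m,n}\ge1/\alpha$.

The adaptive test $\phi^{\mathsf{batch}}$ rejects as soon as
$$W^{m,2^j}\ge\frac{2^{m/2}(j+1)(j+2)}{\alpha}\qquad\text{for some even }m\ge2\text{ and integer }j\ge0.$$
At any time, only finitely many of these processes have completed an epoch.

**Theorem 4.2 (Stopping time of $\phi^{\mathsf{batch}}$).** *The tests $\phi^{m,n}$ and $\phi^{\mathsf{batch}}$ have level $\alpha$ for $H_0^{\text{global}}$. For any $P$ with $\Delta\ne0$ and any even $m\ge2$, let*
$$N_m=\frac{k^{1/m}}{\|\Delta\|_m}+\frac{\|\Sigma\|_m}{\|\Delta\|_m^2}.$$
*If $n\ge C_mN_m$, then $\phi^{m,n}$ satisfies $\mathbb E_P[\tau]\le C_m\,nL$. The test $\phi^{\mathsf{batch}}$ satisfies*
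$$\mathbb E_P[\tau]\le\min_{m\text{ even}}\ C_mN_m\big(L+\ln\ln(3N_m)\big).$$

The proof is in Appendix A.2. This guarantee also covers dependent alternatives, and it involves only the covariance of the law that actually generates the data.

### 4.3 The Minimax Stopping Time

On $\mathcal P(k,\gamma,\epsilon)$ we have $\|\Sigma\|_m\le k^{1/m}$ and $\|\Delta\|_m\ge\gamma^{1/m}\epsilon$. Hence $N_m\le R_m+V_m$, where
$$R_m=\frac{(k/\gamma)^{1/m}}{\epsilon},\qquad V_m=\frac{(k/\gamma^2)^{1/m}}{\epsilon^2}.$$
Set $R_0=\infty$, and let $q\ge2$ be the smallest even integer with $\gamma\epsilon^q\le1$.

**Theorem 4.3 (Minimax stopping time).** *If $\gamma\ge\sqrt k$, then*
$$c_q\min\{LR_{q-2},\,V_q\}\ \le\ T^\star\ \le\ C_q\,L\min\{R_{q-2},\,V_q\}.$$
*For every $\gamma\in[k]$, we also have $T^\star\ge L/(4\epsilon)$ and $T^\star\ge c\min\{V_2,\epsilon^{-2}\}$.*

The proof is in Appendix A.3. It also shows that $\min\{R_{q-2},V_q\}$ is within a factor of two of the expression in the abstract. The order $q$ stays bounded when $k$ is at most polynomial in $1/\epsilon$. We discuss three regimes at fixed $\alpha$.

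**Dense alternative $\gamma=k$.** Taking $m=2$ and using the last two lower bounds gives
$$T^\star\asymp\frac1{\sqrt k\,\epsilon^2}+\frac1\epsilon$$
for all $k$. Pooling keeps its full classical benefit until $k\approx\epsilon^{-2}$.

**Sparse alternative $\gamma\le\sqrt k$.** Here $T^\star\ge c\epsilon^{-2}$, so the average test is optimal up to a logarithm.

**Moderate alternative $\sqrt k<\gamma<k$.** If $\gamma\epsilon^2\le1$, the rate is $V_2$. The proof of that lower bound uses only a null with independent streams, so dropping independence costs a constant factor. For larger $\gamma$, dependence matters: one rare round can cancel means of size $1/n$ on all streams and stay unseen for $n$ rounds. Higher powers separate the true signal from such spurious means but are noisier. The terms $R_m$ and $V_m$ measure these two effects.

### 4.4 The Best Martingale Test

**Theorem 4.4 (Stopping time of martingale tests).** *For every $\gamma\in[k]$,*
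$$\frac{c\,B}{\ln(16k)}\le T^{\mathsf{mart}}\le C\,B\ln\frac{k}{\alpha\epsilon},\qquad\text{where}\quad B=\min\left\{\frac1{\epsilon^2},\ \frac{\sqrt k}{\gamma\epsilon^2}+\Big(\frac{k}{\gamma\epsilon^2}\Big)^{2/3}\right\}.$$

The proof is in Appendix A.4. The lower bound covers every betting strategy, mixture and merging rule that produces a test supermartingale.

The loss arises because a martingale test must remain valid when the null law changes from round to round. Such a null only needs to cancel the part of the signal that can be predicted from the past. While the signs of the means are being learned, that part is roughly $(\gamma/k)\epsilon^2\sqrt t$, far below $\epsilon$. The process $W^{m,n}$ avoids this because it is required to be a supermartingale only from one epoch to the next. In exchange, it relies on the rounds being i.i.d.

## 5 Examples

Table 1 evaluates the bounds when $k$ is polynomial in $1/\epsilon$.

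**Table 1.** Expected stopping times at fixed $\alpha$, up to logarithms. In the last column $m$ is even.

| Test | $\gamma\le\sqrt k$ | $\gamma=k=\epsilon^{-1}$ | $\gamma=k=\epsilon^{-2}$ | $\gamma=\epsilon^{-m},\ k=\epsilon^{-m-1}$ |
|---|---|---|---|---|
| Best upper bound in [3] | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Best martingale test | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-2}$ |
| Best test | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1-1/m}$ |

**A staircase.** Suppose an $\epsilon$ fraction of the streams is biased by $\epsilon$, so that $\gamma=\epsilon^{-b}$ and $k=\epsilon^{-b-1}$ for some $b\ge1$. Then $T^\star\asymp\epsilon^{-e(b)}$, where $e(b)$ falls linearly from $2$ to $3/2$ on $[1,2]$. For every even $q\ge4$, it equals $1+\frac1{q-2}$ on $[q-2,\ q-\frac2{q-2}]$ and then falls linearly to $1+\frac1q$ at $b=q$. On each flat step, polynomially many additional streams bring no improvement in rate.

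**The largest possible gap.** Along the same family, the martingale exponent is $2$ for every $b$, while $e(b)\to1$. The gap cannot be more than quadratic, up to logarithms, because $T^\star\ge1/(4\epsilon)$ and Proposition 3.2 always applies.

## 6 Conclusion

An auditor can pool many weak streams without assuming that they are independent. We found the optimal rate for doing so at a fixed level, and showed that reaching it can require leaving the class of test supermartingales. Our results concern rates: the constants $K_m$ and $1/\delta_m$ given by the proof are far too large for practical use. The bounds in Theorem 4.3 can also differ by a factor $\ln(1/\alpha)$, so the joint dependence on $\alpha$ remains open in general.

## A Proofs

**Setting and Notation.** For $A\subseteq[m]$ and $t\in[n]^A$, write $X_t=(X_{l,t_l})_{l\in A}$. For a kernel $g$ on $\mathcal X^A$, where $\mathcal X$ is the sample space, let $U_A(g)=\sum_{t\in[n]^A}g(X_t)$. For $A=\emptyset$ this is a constant. We write $\mathbb Eg$ for the mean of $g(X_t)$.

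A *local event* is one of the form
$$G_D=\{X_t\in D\text{ for all }t\in[n]^A\},\qquad D\subseteq\mathcal X^A.$$
Replacing $D$ by a cylinder, we may always take $A=[m]$. Thus intersections of local events are local.

### A.1 Proof of Theorem 4.1

The proof combines two facts from Appendix B. A U-statistic that is close to $a$ in probability is close to $a$ in $L^2$ on a likely local event. On the other hand, restricting to a local event moves its mean by at most a constant.

**Finite sample spaces.** Suppose $\mathcal X$ is finite. Take $\kappa_m\ge1$ from Lemma B.2 and $b_m$ from Lemma B.3, and set $\delta_m=1/(4\kappa_m)$ and $K_m=5b_m$.

Let $F=U(h)/a-1$ and suppose that $\mathbb E[F^2\wedge1]<\delta_m$. Lemma B.2 gives a local event $G$ with $\Pr(G)\ge3/4$ and $\mathbb E[F^2\mathbf 1_G]\le1/4$. By Lemma B.3 and Cauchy–Schwarz,
$$b_m\ge\mathbb E[U(h)\mathbf 1_G]=a\big(\Pr(G)+\mathbb E[F\mathbf 1_G]\big)\ge a/4 .$$
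This contradicts $a\ge K_m$.

**General sample spaces.** Let $\mathcal G_j$ be increasing finite $\sigma$-fields that generate the Borel sets, and let $h_j=\mathbb E[h\mid\mathcal G_j^{\otimes m}]$. Each $h_j$ is canonical, is bounded by one, and is a kernel on the finite set of atoms of $\mathcal G_j$. By martingale convergence, $U(h_j)\to U(h)$ in $L^1$, and the inequality passes to the limit. ∎

### A.2 Proof of Theorem 4.2

**Level-$\alpha$ test.** Under the null, condition on $U'$ and apply Theorem 4.1 to the independent variable $U$. This gives $\mathbb E[Y]\ge\delta_m$. The epoch factors are therefore i.i.d., positive, and of mean at most one. Ville's inequality, applied along epochs, shows that $\phi^{m,n}$ has level $\alpha$. For $\phi^{\mathsf{batch}}$, take a union bound and use
$$\sum_{m=2,4,\dots}\ \sum_{j\ge0}\frac{2^{-m/2}}{(j+1)(j+2)}=1.$$

**Expected stopping time.** Let $n\ge A_mN_m$, where $A_m=\max\{2K_m,96m/\delta_m\}$. Then $\mu:=\mathbb E[U]=n^m\|\Delta\|_m^m/k\ge2K_m$. Independence of the blocks and Minkowski's inequality give
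$$\mathbb E[(kU)^2]=\sum_{i,j}\big(n^2\Delta_i\Delta_j+n\Sigma_{ij}\big)^m\le\big(n^2\|\Delta\|_m^2+n\|\Sigma\|_m\big)^m .$$
Hence
$$v:=\frac{\operatorname{Var}U}{\mu^2}\le\Big(1+\frac{\delta_m}{96m}\Big)^m-1\le\frac{\delta_m}{48}.$$
On $\{U'\ge\mu/2\}$ we have $Y\le4(U-U')^2/\mu^2$. By Chebyshev's inequality, the complement has probability at most $4v$. So $\mathbb E[Y]\le12v\le\delta_m/4$.

The logarithm of the epoch factor lies between $\delta_m/2-Y$ and $\ln2$, so its mean is at least $\delta_m/4$. By Wald's identity, the expected number of rounds until $W^{m,n}$ reaches $w>1$ is at most
$$\frac{8mn\ln(2w)}{\delta_m}.$$
Taking $w=1/\alpha$ proves the claim for $\phi^{m,n}$. For $\phi^{\mathsf{batch}}$, note that $N_m\ge1$. Take the least $j$ with $2^j\ge A_mN_m$, and set $w=2^{m/2}(j+1)(j+2)/\alpha$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** Since $R_m/V_m=(\gamma\epsilon^m)^{1/m}$, we have $R_q+V_q\le2V_q$. If $q\ge4$, we also have $R_{q-2}+V_{q-2}\le2R_{q-2}$. Apply Theorem 4.2 to $\phi^{m,n}$ with the better of these orders and $n=\lceil C_m(R_m+V_m)\rceil$.

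When $\gamma\ge\sqrt k$, the sequence $R_m$ is nonincreasing and $V_m$ is nondecreasing. Thus $R_m+V_m\ge\min\{R_{q-2},V_q\}$ for every even $m$, which justifies the formula in the abstract.

**Hiding small means.** Fix a level-$\alpha$ test. For $\theta\in[-1,1]^k$, let $Q_\theta$ be the product law on $\{-1,1\}^k$ with mean $\theta$. Given $n\ge1$, put $\eta=L/(2n)$.

If $\|\theta\|_\infty\le\eta$, then $(Q_\theta+\eta Q_{-\theta/\eta})/(1+\eta)$ is a null law that dominates $Q_\theta/(1+\eta)$. Therefore
$$Q_\theta(\tau\le n)\le\alpha(1+\eta)^n\le\sqrt\alpha\le\tfrac12. \tag{2}$$
Taking $n=\lfloor L/(2\epsilon)\rfloor$ and $\theta=(\epsilon,\dots,\epsilon)$ gives $T^\star\ge(n+1)/2\ge L/(4\epsilon)$.

**From priors to the worst case.** Let $\rho=1\wedge(16\gamma/k)$. Draw the $\theta_i$ i.i.d. from a prior with mass at least $\rho$ on $\{\pm\epsilon\}$, and let $\bar Q$ be the resulting mixture law of the data sequence. By Chebyshev's inequality, $Q_\theta\notin\mathcal P(k,\gamma,\epsilon)$ with probability at most $16/225<1/8$. Consequently,
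$$\bar Q(\tau\le n)\le\tfrac58\quad\Longrightarrow\quad\sup_{P\in\mathcal P(k,\gamma,\epsilon)}\mathbb E_P[\tau]\ge\frac{n+1}4. \tag{3}$$

**Matching moments.** Let $\gamma\ge\sqrt k$, let $m\ge0$ be any even integer, and set
$$n=\lfloor c_m\min\{LR_m,V_{m+2}\}\rfloor,$$
where $c_m\le1/2$ is sufficiently small. We show that $T^\star\ge(n+1)/4$. We may assume $n\ge1$. Note that $n\epsilon^2\le1/2$.

Let $\upsilon$ be the uniform law on $\{\pm\epsilon\}$, and let $\mathsf d_x$ be the point mass at $x$. We construct a signed measure $\sigma$, writing $\|\sigma\|$ for its total variation norm.

If $m=0$, put $\sigma=\mathsf d_0$ and $\Lambda=1$.

If $m\ge2$, we may assume $\eta<\epsilon$, since otherwise (2) applies to $\theta=(\epsilon,\dots,\epsilon)$. Let $p_0,\dots,p_m$ be the Lagrange basis polynomials for the nodes $x_j=\eta(2j/m-1)$, and put
$$\sigma=\sum_{j=0}^m\frac{p_j(\epsilon)+p_j(-\epsilon)}2\,\mathsf d_{x_j},\qquad\Lambda=(m+1)m^m.$$
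Since $|p_j(\pm\epsilon)|\le(m\epsilon/\eta)^m$, we have $\|\sigma\|\le\Lambda(\epsilon/\eta)^m$. Using $n\le c_mLR_m$, we get $\rho\|\sigma\|\le16\Lambda(2c_m)^m\le1$.

In both cases $\sigma$ is symmetric, is supported on $\{|x|\le\eta\wedge\epsilon\}$, and satisfies $\rho\|\sigma\|\le1$. Its moments agree with those of $\upsilon$ through order $m$ by interpolation, and at order $m+1$ by symmetry. Writing $\sigma=\sigma^+-\sigma^-$, define the probability measures
$$\nu_0=\rho\sigma^++(1-\rho\|\sigma^+\|)\mathsf d_0,\qquad\nu_1=\rho\upsilon+\rho\sigma^-+(1-\rho\|\sigma^+\|)\mathsf d_0 .$$
Their difference is $\rho(\upsilon-\sigma)$. Its $j$th moment $d_j$ vanishes for $j\le m+1$ and satisfies $|d_j|\le2\Lambda\rho\epsilon^j$ for $j\ge m+2$.

**Comparing the mixtures.** Under the prior $\nu_b$, the first $n$ observations of one stream have density
$$f_b(z)=\int\prod_{t\le n}(1+xz_t)\,\nu_b(dx)$$
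with respect to the uniform law on $\{-1,1\}^n$. Symmetry of $\nu_0$ and the AM–GM inequality give $f_0\ge(1-\epsilon^2)^{n/2}\ge1/2$. Also, $f_1-f_0=\sum_{I\subseteq[n]}d_{|I|}\prod_{t\in I}z_t$. By Parseval's identity,
$$k\,\chi^2(f_1\|f_0)\le2k\sum_{j\ge m+2}\frac{n^j}{j!}d_j^2\le8\Lambda^2k\rho^2(n\epsilon^2)^{m+2}\le2048\,\Lambda^2c_m^{m+2}.$$
The streams are independent under both mixtures. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, their laws on $n$ rounds are within total variation distance $1/8$ for small $c_m$.

By (2), the $\nu_0$ mixture gives $\{\tau\le n\}$ probability at most $1/2$. So (3) applies to the $\nu_1$ mixture.

Choosing $m=q-2$ proves the main lower bound. Choosing $m=0$ gives $T^\star\ge cV_2$ using only the null $Q_0$. Finally, if $\gamma<\sqrt k$, the class contains $\mathcal P(k,\lceil\sqrt k\rceil,\epsilon)$, so $T^\star\ge c/(2\epsilon^2)$. ∎

### A.4 Proof of Theorem 4.4

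**Switching between nulls.** Let $M$ be a test supermartingale and let $p$ be a mean-zero law on $\{-1,1\}^k$. For $s\in(0,1)$, the null law $(1-s)p+sQ_0$ gives positive probability to every finite history $\omega$ of sign vectors. Applying the supermartingale inequality and letting $s\downarrow0$ gives
$$\sum_zp(z)M_{t+1}(\omega,z)\le M_t(\omega).$$
Thus $M$ is a supermartingale under every sign-valued process with conditional mean zero, and its test has level $\alpha$ under each of them.

**Lower bound.** Put $\ell=\ln(16k)$ and, for a small absolute constant $c$,
$$n=\Big\lfloor\frac c\ell\min\Big\{\epsilon^{-2},\Big(\frac k{\gamma\epsilon^2}\Big)^{2/3}\Big\}\Big\rfloor,\qquad x=\sqrt{2n\ell},\qquad\zeta=8\rho\epsilon^2x.$$
We may assume $n\ge1$. For small $c$ we have $n\epsilon\le x$, $4\epsilon x\le1$ and $n\zeta\le1/2$.

Let $\bar Q$ be the mixture with prior $\rho\upsilon+(1-\rho)\mathsf d_0$, and let $S_{i,t}=\sum_{j\le t}Z_{i,j}$. Apply the maximal Hoeffding inequality conditionally on $\theta$. It shows that the event
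$$E=\{|S_{i,t}|\le2x\text{ for all }i\in[k],\ t\le n\}$$
has probability at least $1-2ke^{-\ell}=7/8$.

Under $\bar Q$, the law of $Z_{t+1}$ given the past is $Q_{\mu_t}$, where $\mu_t$ is the posterior mean of $\theta$. With $\beta=\operatorname{artanh}\epsilon\le2\epsilon$ and $a_t=(1-\epsilon^2)^{t/2}$,
$$\mu_{i,t}=\frac{\rho\epsilon\,a_t\sinh(\beta S_{i,t})}{1-\rho+\rho\,a_t\cosh(\beta S_{i,t})}.$$
The denominator is at least $a_t$, and $\sinh y\le2y$ on $[0,1]$. So $\|\mu_t\|_\infty\le\zeta$ whenever $\max_i|S_{i,t}|\le2x$.

Define a process law $\tilde P$ by drawing $Z_{t+1}$ from $(Q_{\mu_t}+\zeta Q_{-\mu_t/\zeta})/(1+\zeta)$ at such histories, and from $Q_0$ at all others. It has conditional mean zero, and $\bar Q\le(1+\zeta)^n\tilde P$ on paths of length $n$ in $E$. Hence
$$\bar Q(\tau\le n)\le\alpha e^{1/2}+\tfrac18\le\tfrac58 .$$
By (3), $T^{\mathsf{mart}}\ge(n+1)/4$. Combining this with $T^{\mathsf{mart}}\ge T^\star\ge c\min\{V_2,\epsilon^{-2}\}$ proves the lower bound.

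**Upper bound.** Proposition 3.2 handles the term $\epsilon^{-2}$. For the other term we learn a direction and then bet on it, in the spirit of [17]. Let $s=\gamma\epsilon^2$, $C_0=10^6$, and
$$n=\big\lceil C_0\big(\sqrt k/s+(k/s)^{2/3}\big)\big\rceil.$$

Use epochs of $2n$ rounds. In the first half, place no bets and record the sum $S$. Set
$$\lambda=\frac{S}{20\sqrt{k+n}\,\|S\|_2},$$
with $\lambda=0$ if $S=0$. Then $\|\lambda\|_1\le1/20$ and $n\|\lambda\|_2^2\le1/400$.

In the second half, the wealth is its value at the start of the epoch times the running factor $1+\sum_j\langle\lambda,Z_j\rangle$. The sum is over the second-half rounds seen so far, and the factor is frozen if it falls below $3/4$. It therefore always exceeds $1/2$, and the wealth is a test martingale for $H_0^{\text{global}}$.

Now let $P\in\mathcal P(k,\gamma,\epsilon)$, so that $\Delta_{\mathsf s}\ge s$. By the inequalities of Chebyshev, Markov and Kolmogorov, respectively, the following hold together with probability at least $1-4/C_0-2/25\ge0.9$:

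- $\langle S,\Delta\rangle\ge n\Delta_{\mathsf s}/2$;
- $\|S\|_2^2\le25(nk+n^2\Delta_{\mathsf s})$;
- all second-half partial sums of $\langle\lambda,Z_j-\Delta\rangle$ have magnitude below $1/4$.

On this event,
$$n\langle\lambda,\Delta\rangle\ge\frac1{200}\left(\frac{k^2}{n^3\Delta_{\mathsf s}^2}+\frac k{n^2\Delta_{\mathsf s}}+\frac k{n^2\Delta_{\mathsf s}^2}+\frac1{n\Delta_{\mathsf s}}\right)^{-1/2}\ge2,$$
because each of the four terms is at most $1/C_0$. The factor is then never frozen and ends above $2$.

At epoch ends, the base-two logarithm of the wealth thus dominates a $\pm1$ random walk with drift $0.8$. Hence $\mathbb E_P[\tau]\le2n\lceil\log_2(1/\alpha)\rceil/0.8$. ∎

## B Useful Lemmas and Inequalities

We use two standard facts. The maximal Hoeffding inequality says that the centered partial sums of $n$ independent $[-1,1]$-valued variables ever reach magnitude $x$ with probability at most $2e^{-x^2/(2n)}$. Bonami's lemma [14, Chapter 9] says that a polynomial $H$ of degree at most $d$ in independent fair signs satisfies $\mathbb EH^4\le9^d(\mathbb EH^2)^2$.

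For a random variable $\Xi\ge0$, Cauchy–Schwarz and the identity $\Xi^2=(\Xi\wedge1)\cdot\Xi\max\{\Xi,1\}$ give
$$(\mathbb E\Xi)^2\le\mathbb E[\Xi\wedge1]\,\big(\mathbb E\Xi+\mathbb E\Xi^2\big). \tag{4}$$
In the lemmas below, $\mathcal X$ is finite and every point has positive probability.

**Lemma B.1 (Nonnegative kernels).** *Let $|A|=d\ge1$ and $u:\mathcal X^A\to[0,\infty)$. There is $D\subseteq\mathcal X^A$ with*
$$\Pr(G_D^c)+n^d\,\mathbb E[u\mathbf 1_D]\le2^{2d+1}\,\mathbb E[U_A(u)\wedge1].$$

*Proof.* Let $r=\mathbb E[U_A(u)\wedge1]$. If $r>1/2$, take $D=\emptyset$. Otherwise, consider the kernels $0\le w\le u$ that satisfy
$$w_I(x_I):=n^{d-|I|}\,\mathbb E\,w(x_I,\cdot)\le1\qquad\text{for all }\emptyset\ne I\subseteq A\text{ and }x_I\in\mathcal X^I .$$
They form a nonempty compact set. Choose one that maximizes $\mu=n^d\,\mathbb Ew$.

Let $D$ be the set of $x$ with $w_I(x_I)<1$ for every nonempty $I$. On $D$ we have $w=u$, since otherwise $w(x)$ could be increased. Thus $n^d\,\mathbb E[u\mathbf 1_D]\le\mu$. Also $n^{|I|}\Pr(w_I=1)\le n^{|I|}\mathbb Ew_I=\mu$, so a union bound gives $\Pr(G_D^c)\le(2^d-1)\mu$.

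It remains to bound $\mu$. Expand $\mathbb E[U_A(w)^2]$ over pairs $(t,t')$, grouped by the set $I$ of coordinates on which they agree. The group $I=\emptyset$ contributes at most $\mu^2$. Each other group contributes at most $\mu$, because $w_I\le1$. Applying (4) to $U_A(w)\le U_A(u)$ gives $\mu^2\le r(\mu^2+2^d\mu)$. Hence $\mu\le2^{d+1}r$. ∎

**Lemma B.2 (Local truncation).** *There is $\kappa_m\ge1$, depending only on $m$, such that every $F=\sum_{A\subseteq[m]}U_A(g_A)$ admits a local event $G$ with*
$$\Pr(G^c)+\mathbb E[F^2\mathbf 1_G]\le\kappa_m\,\mathbb E[F^2\wedge1].$$

*Proof.* Let $r=\mathbb E[F^2\wedge1]$. We prove the claim for sums over a family $\mathcal F$ of subsets of $[m]$ that is closed under taking subsets, by induction on $|\mathcal F|\le2^m$.

If $\mathcal F=\{\emptyset\}$, then $F$ is constant. Take $G$ to be the sure event if $|F|\le1$, and the empty event otherwise.

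For the inductive step, let $A\ne\emptyset$ be maximal in $\mathcal F$, and put $d=|A|$ and $g=g_A$.

*Step 1: isolate the top term.* For $x,y\in\mathcal X^A$, define
$$\partial g(x,y)=\sum_{I\subseteq A}(-1)^{|I|}g(y_I,x_{A\setminus I}).$$
Let $X'$ be an independent copy of the array $X$, and let $F^I$ be $F$ with the blocks $l\in I$ taken from $X'$. Every other member of $\mathcal F$ omits some element of $A$, so its terms cancel in
$$H:=\sum_{I\subseteq A}(-1)^{|I|}F^I=\sum_{t\in[n]^A}\partial g(X_t,X'_t).$$
Since $|H|\wedge1\le\sum_I(|F^I|\wedge1)$, we have $\mathbb E[H^2\wedge1]\le4^dr$.

*Step 2: pass to squares.* Exchanging $X_{l,s}$ with $X'_{l,s}$ preserves the joint law and flips the signs of the terms with $t_l=s$. So $H$ has the law of
$$\sum_t\partial g(X_t,X'_t)\prod_{l\in A}\xi_{l,t_l},$$
where the $\xi_{l,s}$ are independent fair signs. Given $X$ and $X'$, this polynomial has second moment $\Gamma=\sum_t\partial g(X_t,X_t')^2$. Applying (4) conditionally to its square, with Bonami's lemma, gives
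$$\mathbb E[H^2\wedge1]\ge\mathbb E\frac{\Gamma}{1+9^d\Gamma}\ge\frac{\mathbb E[\Gamma\wedge1]}{2\cdot9^d}.$$
Thus $\mathbb E[\Gamma\wedge1]\le2\cdot36^dr$.

*Step 3: freeze the copy.* Fix $l\in A$ and condition on all other blocks. Then $e^{-\Gamma}=\prod_{s=1}^n\psi(X_{l,s},X'_{l,s})$ for some $\psi\ge0$. Jensen's inequality gives $(\mathbb E\psi)^n\le\mathbb E_{X'}(\mathbb E_X\psi)^n$. So replacing every $X'_{l,s}$ by $X'_{l,1}$ does not decrease $\mathbb Ee^{-\Gamma}$.

Do this for each $l\in A$ in turn, and then fix the best value $y$ of $(X'_{l,1})_{l\in A}$. The kernel $g_1=\partial g(\cdot,y)$ satisfies $\mathbb Ee^{-U_A(g_1^2)}\ge\mathbb Ee^{-\Gamma}$. Since $\frac12(z\wedge1)\le1-e^{-z}\le z\wedge1$ for $z\ge0$,
$$\mathbb E[U_A(g_1^2)\wedge1]\le4\cdot36^dr.$$
Lemma B.1 now gives $D\subseteq\mathcal X^A$ with
$$\Pr(G_D^c)+n^d\,\mathbb E[g_1^2\mathbf 1_D]\le C_mr.$$

*Step 4: remove the top term.* Let $g_2=\prod_{l\in A}(\mathrm{Id}-\mathbb E_l)(g_1\mathbf 1_D)$, where $\mathbb E_l$ integrates out argument $l$. This is the orthogonal projection of $g_1\mathbf 1_D$ onto the canonical kernels. The terms of $F_1=U_A(g_2)$ are orthogonal, so $\mathbb EF_1^2=n^d\,\mathbb Eg_2^2\le C_mr$.

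Both $g-g_1$ and $g_1\mathbf 1_D-g_2$ are sums of functions of proper subsets of the arguments. Therefore
$$F_2=F-U_A(g_1\mathbf 1_{D^c})-F_1$$
is a sum of the stated form over $\mathcal F\setminus\{A\}$. On $G_D$ we have $F=F_1+F_2$, so
$$\mathbb E[F_2^2\wedge1]\le\Pr(G_D^c)+2r+2\,\mathbb EF_1^2\le C_mr.$$
The inductive hypothesis gives a local event $G'$ for $F_2$. Then $G=G_D\cap G'$ is local, and
$$\Pr(G^c)+\mathbb E[F^2\mathbf 1_G]\le\Pr(G_D^c)+\Pr(G'^c)+2\,\mathbb EF_1^2+2\,\mathbb E[F_2^2\mathbf 1_{G'}]\le C_mr.\qquad∎$$

**Lemma B.3 (Local events create bounded bias).** *If $h$ is canonical, $|h|\le1$, and $G$ is local, then*
$$|\mathbb E[U(h)\mathbf 1_G]|\le b_m:=2^mm^{m(m+1)}.$$

*Proof.* Write $G=G_D$ with $D\subseteq\mathcal X^m$. To each $t\in[n]^m$ associate the edge $e(t)=\{(l,t_l):l\in[m]\}$ on the vertex set $[m]\times[n]$. Call it *bad* if $X_t\notin D$. Call a vertex set $J$ a *cover* if it meets every bad edge, and let $f(J)$ be the indicator of this event.

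We have $f(\emptyset)=\mathbf 1_G$, and $f(J)$ does not depend on the variables indexed by $J$. Since $h$ is canonical, $\mathbb E[h(X_t)f(J)]=0$ for every nonempty $J\subseteq e(t)$. Hence
$$\mathbb E[U(h)\mathbf 1_G]=\mathbb E\sum_th(X_t)\,\pi_t,\qquad\text{where}\quad\pi_t=\sum_{J\subseteq e(t)}(-1)^{|J|}f(J).$$
As $|\pi_t|\le2^m$, it suffices to show that, for every sample, at most $m^{m(m+1)}$ of the $\pi_t$ are nonzero.

Suppose $\pi_t\ne0$ and $v\in e(t)$. Then for some $J\subseteq e(t)\setminus\{v\}$, the set $J\cup\{v\}$ is a cover and $J$ is not, since otherwise the terms cancel in pairs. So $v$ belongs to an inclusion-minimal cover of size at most $m$.

Every such cover can be built from the empty set in at most $m$ steps, by repeatedly taking the first bad edge not yet met and adding one of its $m$ vertices. There are therefore at most $m^m$ such covers. Their union has at most $m^{m+1}$ vertices, so at most $m^{m(m+1)}$ edges lie inside it. ∎
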